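\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\title{The worst-case error of Wasserstein barycenters\\
restricted to Gaussian mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delon and Desolneux average Gaussian mixtures by allowing only couplings that
are Gaussian mixtures. We determine, up to absolute constants, the worst-case
price of this restriction. Take $J$ mixtures of $K$ Gaussian distributions
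whose covariance matrices have eigenvalues at most $\sigma^2$. In every
dimension, the restriction adds at most $C\sigma J^{1/4}\sqrt{\log K}$ to the
root mean square Wasserstein distance from the barycenter to the inputs. For
all large $J$, we construct examples in very high dimension where this order
is attained. In these examples, every Gaussian mixture with at most $K^{c_0J}$
components makes an error of at least this order, where $c_0>0$ is an absolute
constant. The barycenter of Delon and Desolneux, which needs only $JK-J+1$
components, is therefore worst-case optimal up to a constant factor, even
among exponentially larger mixtures. The examples use anticommuting matrices.
If the covariances commute, the error is at most $2\sigma\sqrt{\log K}$ for
every $J$.
\end{abstract}

\section{Introduction}

Wasserstein barycenters \cite{AC} are a standard way of averaging probability
distributions. Given distributions $\mu_0,\dots,\mu_{J-1}$ on $\R^d$ and
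positive weights $\lambda_j$ with sum $1$, one looks for a distribution $\nu$
minimizing
\begin{equation}\label{eq:energy}
\EE(\nu)=\Big(\sum_{j=0}^{J-1}\lambda_jW_2^2(\mu_j,\nu)\Big)^{1/2}.
\end{equation}
The minimum, written $mmW_2$, is also the value of a multi-marginal transport
problem. If each $\mu_j$ is made of $K$ Dirac masses, some exact barycenter
has at most $JK-J+1$ atoms \cite{ABM}.

In high dimension, data are often described by Gaussian mixture models (GMM)
instead. For such inputs, Delon and Desolneux \cite{DD} require the coupling
to be a GMM too. With two marginals this gives a distance $MW_2$, whose
discrete expression had also been introduced in \cite{CGT,CYL}. With $J$
marginals it gives a value $MMW_2\ge mmW_2$. It also gives a barycenter
$\nu^*$ with at most $JK-J+1$ Gaussian components, which satisfies
$\EE(\nu^*)\le MMW_2$. These barycenters have since been extended to other
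families of mixtures \cite{DEN}, computed by fixed-point methods \cite{TDG}
and used in domain adaptation \cite{MMS}.

How much is lost by the restriction? Suppose that all covariance matrices have
eigenvalues at most $\sigma^2$. The comparison between $MW_2$ and $W_2$ in
\cite[Proposition 6]{DD}, applied to discrete approximations of a barycenter,
yields
\begin{equation}\label{eq:old}
MMW_2\le mmW_2+\sigma\sqrt{2d}.
\end{equation}
This guarantee degrades in high dimension, the regime for which the method was
designed. The closest later work that we know is that of Huang \cite{Huang}.
It concerns entropic transport between two mixtures whose components are moved
far apart, and shows that the leading term of the loss comes from cutting each
component by a semi-discrete transport. We know of no earlier result on how
the loss grows with the number of marginals, or on whether a larger mixture
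could avoid it.

We answer both questions in the worst case over the dimension. Under the above
bound on the covariances, our results are as follows.
\begin{enumerate}
\item For all dimensions, means and weights, the term $\sigma\sqrt{2d}$ in
\eqref{eq:old} can be replaced by $C\sigma J^{1/4}\sqrt{\log K}$. It can be
replaced by $2\sigma\sqrt{\log K}$ if the covariances commute
(Theorem~\ref{thm:upper}).
\item The order $\sigma J^{1/4}\sqrt{\log K}$ is attained for all $J,K\ge2$,
with suitable weights and in sufficiently high dimension
(Corollary~\ref{cor:sharp}).
\item For large $J$ and in sufficiently high dimension, there are inputs for
which $\EE(\nu)-mmW_2$ is at least of this order for \emph{every} GMM $\nu$
with at most $K^{c_0J}$ components, whatever its means and covariances
(Theorem~\ref{thm:lower}).
\end{enumerate}
The factor $\sqrt{\log K}$ is what Talagrand's transport inequality \cite{Tal}
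leads one to expect. The factor $J^{1/4}$ is more surprising, since the
multi-marginal cost is only an average of pairwise costs. It comes from the
high sensitivity of Gaussian barycenters to their inputs when the covariances
do not commute.

Section~\ref{sec:reminders} recalls the two barycenter problems, and
Section~\ref{sec:tools} gathers auxiliary estimates. The upper bounds are
proved in Section~\ref{sec:upper}. The examples are constructed in
Section~\ref{sec:lower}, which needs only Lemmas~\ref{lem:label}
and~\ref{lem:quad} from Section~\ref{sec:tools}.

\section*{Notations}

\begin{itemize}
\item $GMM_d(K)$ is the set of mixtures of at most $K$ Gaussian distributions
on $\R^d$, possibly degenerate, and $GMM_d(\infty)=\bigcup_KGMM_d(K)$. The
\emph{label} of a random vector drawn from a mixture is the index of the
component from which it is drawn.
\item $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ are the Frobenius and operator
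norms, and $\preceq$ is the usual order on symmetric matrices.
\item For covariance matrices $\Sigma$ and $S$, we set
$P(\Sigma,S)=(\Sigma^{1/2}S\Sigma^{1/2})^{1/2}$ and
$b(\Sigma,S)=W_2(\NN(0,\Sigma),\NN(0,S))$.
\item For a symmetric matrix $H$ and a vector $g$, we set
$q(H,g)=\langle g,Hg\rangle-\tr H$.
\item $C$ is an absolute constant that may change from line to line.
Logarithms are natural.
\end{itemize}

\section{Reminders: barycenters of Gaussian distributions and mixtures}
\label{sec:reminders}

\subsection{The multi-marginal problem}

For $x\in(\R^d)^J$, let $B(x)=\sum_j\lambda_jx_j$ and
\begin{equation}\label{eq:cost}
c(x)=\frac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2
=\sum_j\lambda_j\|x_j\|^2-\|B(x)\|^2 .
\end{equation}
By \cite{AC}, for distributions with finite second moments,
\begin{equation}\label{eq:mmW}
mmW_2^2(\mu_0,\dots,\mu_{J-1})
:=\min_{X_j\sim\mu_j}\E\,c(X_0,\dots,X_{J-1})=\min_\nu\EE(\nu)^2 ,
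\end{equation}
and the law of $B(X)$ is a barycenter whenever $X$ is optimal. By the last
expression, $mmW_2$ changes by at most $\varepsilon$ if each $\mu_j$ moves by
at most $\varepsilon$ for $W_2$.

\subsection{Gaussian marginals}

The expected cost depends only on the first two moments of $X$. Gaussian
marginals, degenerate or not, thus have an optimal coupling that is Gaussian.
For $\mu_j=\NN(m_j,\Sigma_j)$ this gives
\begin{equation}\label{eq:gauss}
mmW_2^2=c(m_0,\dots,m_{J-1})+\min_{S\succeq0}F(S),
\qquad F(S)=\sum_j\lambda_jb^2(\Sigma_j,S).
\end{equation}
Here $b^2(\Sigma,S)=\tr(\Sigma+S-2P(\Sigma,S))$ is convex in each argument
(see \cite{BJL}). The covariance $S_*$ of $B(X)$ minimizes $F$, and Jensen's
inequality gives
\begin{equation}\label{eq:mean}
S_*\preceq\sum_j\lambda_j\Sigma_j .
\end{equation}

If all the $\Sigma_j$ are positive definite, then $S_*$ is unique and positive
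definite, and it satisfies $\sum_j\lambda_jP(S_*,\Sigma_j)=S_*$
\cite[Theorem 6.1]{AC}. Let $R_j$ be the positive definite solution of
$R_j\Sigma_jR_j=S_*$. Then
\begin{equation}\label{eq:fixed}
P(\Sigma_j,S_*)=\Sigma_j^{1/2}R_j\Sigma_j^{1/2}
\qquad\text{and}\qquad\sum_j\lambda_jR_j^{-1}=I ,
\end{equation}
the second identity being a rewriting of the fixed-point equation.

\subsection{Mixture marginals}

Let $\mu_j=\sum_{k=1}^K\pi_j^k\mu_j^k$ with $\mu_j^k=\NN(m_j^k,\Sigma_j^k)$.
The quantity $MMW_2^2$ is the infimum of $\E\,c(X)$ over the couplings that
belong to $GMM_{Jd}(\infty)$. By \cite[Propositions 7 and 8]{DD},
\begin{equation}\label{eq:MMW}
MMW_2^2=\min_{\ell_j\sim\pi_j}
\E\,mmW_2^2\big(\mu_0^{\ell_0},\dots,\mu_{J-1}^{\ell_{J-1}}\big)
=\min_{\nu\in GMM_d(\infty)}\sum_j\lambda_jMW_2^2(\mu_j,\nu).
\end{equation}
The first minimum is over the joint laws of the labels
$\ell=(\ell_0,\dots,\ell_{J-1})$, so it is a linear program. An optimal vertex
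provides a minimizer $\nu^*\in GMM_d(JK-J+1)$ of the second problem. Since
$W_2\le MW_2$,
\begin{equation}\label{eq:sandwich}
mmW_2\le\EE(\nu^*)\le MMW_2 .
\end{equation}
Formula \eqref{eq:MMW} also shows that $MMW_2$ is continuous in the covariance
matrices. Throughout the paper we write
\[
F_\ell(S)=\sum_j\lambda_j\,b^2(\Sigma_j^{\ell_j},S).
\]

\section{Some properties of Gaussian vectors and Gaussian barycenters}
\label{sec:tools}

\subsection{Two consequences of Gaussian concentration}

In an unrestricted coupling, the Gaussian noise of one marginal may depend on
the labels of the others. The next two lemmas limit the effect of this
dependence. Both are standard. The first follows from Talagrand's inequality
\cite{Tal}. The second combines the Laplace transform of a quadratic form, as
in \cite{LM}, with a selection bound in the style of \cite{RZ}. Their proofs
are in the Appendix.

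\begin{lemma}\label{lem:label}
Let $Y\sim\NN(0,S)$ with $S\preceq\tau I$, and let $\kappa$ be any random
variable taking at most $N$ values. On an extension of the probability space,
there is $Y'\sim\NN(0,S)$, independent of $\kappa$, such that
$\E\|Y-Y'\|^2\le2\tau\log N$. In particular,
$\E\|\E[Y\,|\,\kappa]\|^2\le2\tau\log N$.
\end{lemma}

\begin{lemma}\label{lem:quad}
Let $g\sim\NN(0,I)$. Let $H$ be a random symmetric matrix, possibly dependent
on $g$, which takes at most $N$ values and satisfies $\|H\|_{\op}\le\tau$.
Then
\begin{equation}\label{eq:quad}
\E\,q(H,g)\le\frac{\log N}{t}+2t\,\E\|H\|_F^2
\qquad\text{for }0<t\le\frac1{4\tau}.
\end{equation}
Consequently, $\E\,q(H,g)\le(8\,\E\|H\|_F^2\log N)^{1/2}+4\tau\log N$.
\end{lemma}

\subsection{The Gaussian barycenter functional}

We now record a duality inequality and two variance inequalities. The latter
are of the kind used in \cite{CMRS,ACGS}. We need versions that involve no
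lower bound on the eigenvalues.

\begin{lemma}\label{lem:bures}
Let the $\Sigma_j$ be positive definite, let $F$ and $S_*$ be as in
Section~\ref{sec:reminders}, and let $P_j=P(\Sigma_j,S_*)$. Let $S$ be
positive definite.
\begin{enumerate}
\item[(a)] For all vectors $g_j$, the points $x_j=\Sigma_j^{1/2}g_j$ satisfy
$c(x)\ge F(S_*)+\sum_j\lambda_j\,q(\Sigma_j-P_j,g_j)$.
\item[(b)] If $\Sigma_j\preceq I$ for all $j$, then
$F(S)-F(S_*)\ge\sum_j\lambda_j\|P(\Sigma_j,S)-P_j\|_F^2$.
\item[(c)] If $S_*\preceq2\Sigma_i$ for some $i$, then
$F(S)-F(S_*)\ge\lambda_i\,b^2(S,S_*)/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=B(x)$. We have
$2\langle x_j,y\rangle\le\langle x_j,R_jx_j\rangle+\langle y,R_j^{-1}y\rangle$.
Averaging and using \eqref{eq:fixed}, we get
$\|y\|^2\le\sum_j\lambda_j\langle g_j,P_jg_j\rangle$. Moreover
$\tr S_*=\sum_j\lambda_j\tr(R_j^{-1}S_*)=\sum_j\lambda_j\tr P_j$, so that
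$F(S_*)=\sum_j\lambda_j\tr(\Sigma_j-P_j)$. With \eqref{eq:cost}, this proves
(a).

Let $R_j'$ be the positive definite solution of $R_j'\Sigma_jR_j'=S$, let
$P_j'=P(\Sigma_j,S)=\Sigma_j^{1/2}R_j'\Sigma_j^{1/2}$, and put
\[
\Delta_j=\tr\big(R_j^{-1}(R_j'-R_j)\Sigma_j(R_j'-R_j)\big)
=\tr\big(P_j^{-1}(P_j'-P_j)^2\big)\ge0 .
\]
Expanding the first expression gives
\[
\Delta_j=\tr(R_j^{-1}S)-2\tr P_j'+\tr P_j
=b^2(\Sigma_j,S)-b^2(\Sigma_j,S_*)-\tr\big((I-R_j^{-1})(S-S_*)\big).
\]
Hence $F(S)-F(S_*)=\sum_j\lambda_j\Delta_j$ by \eqref{eq:fixed}. In case (b),
\eqref{eq:mean} gives $P_j\preceq I$, so $\Delta_j\ge\|P_j'-P_j\|_F^2$. In
case (c), we have $P_i^2\preceq2\Sigma_i^2$. The square root is operator
monotone, so $P_i\preceq\sqrt2\,\Sigma_i$, that is, $R_i\preceq\sqrt2\,I$.
Therefore
\[
\sqrt2\,\Delta_i\ge\|(R_i'-R_i)\Sigma_i^{1/2}\|_F^2\ge b^2(S,S_*),
\]
because $(R_i'X,R_iX)$ couples $\NN(0,S)$ and $\NN(0,S_*)$ when
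$X\sim\NN(0,\Sigma_i)$.
\end{proof}

Next we compare a barycenter problem with a random subsample of it. Rates for
empirical barycenters are given in \cite{KSS,LPRS}, with constants that depend
on the dimension or on the conditioning. We need a slower rate with an
absolute constant. The proof uses stability through regularization \cite{BE},
with the arithmetic mean of the covariances as an additional marginal.

\begin{lemma}\label{lem:sample}
Let the $\Sigma_j$ be positive definite and let $v=\min F$. Draw indices
$i_1,i_2,\dots$ independently with law $\lambda$, and set
\[
v_L=\E\min_S\frac1L\sum_{s=1}^Lb^2(\Sigma_{i_s},S).
\]
Then $0\le v-v_L\le40\,v/\sqrt L$ for every $L\ge1$.
\end{lemma}

\begin{proof}
Taking $S=S_*$ shows that $v_L\le v$. If $\hat\lambda_j$ denotes the empirical
frequency of $j$, then $v_L\ge v\,\E\min_j(\hat\lambda_j/\lambda_j)$, so
$v_L\to v$. It is thus enough to prove
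\begin{equation}\label{eq:double}
v_{2L}-v_L\le11\,v_{2L}/\sqrt L ,
\end{equation}
and to sum along $L,2L,4L,\dots$, since $11/(1-2^{-1/2})<40$.

Condition on a sample of size $2L$, written $(\Sigma_s^+,\Sigma_s^-)_{s\le L}$,
and let $A$ be its arithmetic mean. For $\epsilon$ uniform in $\{+,-\}^L$,
define
\[
\Phi_\epsilon(S)=\frac1L\sum_{s=1}^Lb^2(\Sigma_s^{\epsilon_s},S),
\qquad\Phi=\frac12(\Phi_\epsilon+\Phi_{-\epsilon}).
\]
The function $\Phi$ does not depend on $\epsilon$. Let $u=\Phi(\bar S)$ be its
minimum. For $\alpha>0$, let $S_\epsilon$ minimize
$\Psi_\epsilon=\Phi_\epsilon+\alpha\,b^2(A,\cdot)$. Up to the factor
$1+\alpha$, this is a barycenter problem. So $S_\epsilon\preceq2A$ by
\eqref{eq:mean}, and Lemma~\ref{lem:bures}(c) gives
\begin{equation}\label{eq:growth}
\Psi_\epsilon(S)-\Psi_\epsilon(S_\epsilon)\ge\alpha\,b^2(S,S_\epsilon)/\sqrt2 .
\end{equation}

Fix $s$, and let $\epsilon'$ be $\epsilon$ with its $s$-th sign changed. Put
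\[
\delta_s(\epsilon)=b^2(\Sigma_s^{-\epsilon_s},S_\epsilon)
-b^2(\Sigma_s^{\epsilon_s},S_\epsilon),\qquad
w_s(\epsilon)=b^2(\Sigma_s^+,S_\epsilon)+b^2(\Sigma_s^-,S_\epsilon).
\]
We have
\[
\sqrt2\,\alpha L\,b^2(S_\epsilon,S_{\epsilon'})
\le\delta_s(\epsilon)+\delta_s(\epsilon')
\le2\,b(S_\epsilon,S_{\epsilon'})\big(w_s(\epsilon)+w_s(\epsilon')\big)^{1/2}.
\]
The left inequality is the sum of \eqref{eq:growth} for $\epsilon$ at
$S_{\epsilon'}$ and for $\epsilon'$ at $S_\epsilon$. The right one follows
from the triangle inequality for $b$ and the Cauchy--Schwarz inequality.
Together they give
\[
\delta_s(\epsilon)+\delta_s(\epsilon')
\le\frac{2\sqrt2}{\alpha L}\big(w_s(\epsilon)+w_s(\epsilon')\big).
\]
Averaging over $s$ and $\epsilon$ yields
$\E(\Phi-\Phi_\epsilon)(S_\epsilon)\le\frac{2\sqrt2}{\alpha L}\E\,\Phi(S_\epsilon)$.
As $\Phi\ge u$ and $\Phi_\epsilon\ge0$, we obtain
\[
\E\,\Phi_\epsilon(S_\epsilon)\ge\Big(1-\frac{2\sqrt2}{\alpha L}\Big)u .
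\]

Now let $\hat S_\epsilon$ minimize $\Phi_\epsilon$. Then
$\Phi_\epsilon(S_\epsilon)\le\min\Phi_\epsilon+\alpha\,b^2(A,\hat S_\epsilon)$.
By convexity, $b^2(A,\bar S)\le u$. By the triangle inequality,
$b(\bar S,\hat S_\epsilon)\le2\Phi_\epsilon(\bar S)^{1/2}$, and
$\E\,\Phi_\epsilon(\bar S)=u$. Hence $\E\,b^2(A,\hat S_\epsilon)\le9u$. With
$\alpha=1/(2\sqrt L)$, it follows that
\[
u-\E\min\Phi_\epsilon\le\Big(\frac{2\sqrt2}{\alpha L}+9\alpha\Big)u
\le\frac{11u}{\sqrt L}.
\]
Taking the expectation over the sample proves \eqref{eq:double}.
\end{proof}

\section{Comparison between $MMW_2$ and $mmW_2$}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $J,K\ge2$, and let $\mu_0,\dots,\mu_{J-1}\in GMM_d(K)$ satisfy
$\Sigma_j^k\preceq\sigma^2I$ for all $j,k$. Then, for all weights $\lambda$,
\begin{align}
MMW_2&\le mmW_2+C\sigma J^{1/4}\sqrt{\log K},\label{eq:upJ}\\
MMW_2&\le mmW_2+C\sigma\big(\sqrt{\log K}+d^{1/6}(\log K)^{1/3}\big).
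\label{eq:upd}
\end{align}
If the matrices $\Sigma_j^k$ all commute, then
$MMW_2\le mmW_2+2\sigma\sqrt{\log K}$.
\end{theorem}

By \eqref{eq:sandwich}, the same bounds hold for $\EE(\nu^*)$.

The idea is to keep the labels of an unrestricted optimal coupling and to use
their law in \eqref{eq:MMW}. Applying Lemma~\ref{lem:label} to all the labels
at once would cost $\sigma\sqrt{2J\log K}$. We do better by chaining
\cite{Dud}, along the barycenters of larger and larger random samples of the
marginals. We begin with centered components.

\begin{prop}\label{prop:chain}
Let $0\prec\Sigma_j^k\preceq I$ and $h=\sqrt{\log K}$. Let
$(\ell_j,g_j)_{0\le j<J}$ be jointly distributed, where
$\ell_j\in\{1,\dots,K\}$ and, for each $j$, $g_j\sim\NN(0,I)$ is independent
of $\ell_j$. Set
\[
G_j=(\Sigma_j^{\ell_j})^{1/2}g_j,\qquad V^2=\E\,c(G),\qquad
U^2=\E\min F_\ell .
\]
Then $U\le V+ChJ^{1/4}$ and $U\le V+C(h+h^{2/3}U^{1/3})$.
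\end{prop}

\begin{proof}
We first show that, for any $J\ge1$,
\begin{equation}\label{eq:chain}
U^2\le V^2+C\big(hUJ^{1/4}+h^2J\big).
\end{equation}
Let $S_\ell$ minimize $F_\ell$. Draw indices $i_1,i_2,\dots$ with law
$\lambda$, independently of each other and of everything else. Write
$\Sigma_{(s)}=\Sigma_{i_s}^{\ell_{i_s}}$, and let $S^{(L)}$ be the barycenter
of $\Sigma_{(1)},\dots,\Sigma_{(L)}$ with equal weights. Put
\[
g=g_{i_1},\qquad P^{(L)}=P(\Sigma_{(1)},S^{(L)}),\qquad
P^{(\infty)}=P(\Sigma_{(1)},S_\ell).
\]
By \eqref{eq:mean}, these matrices lie between $0$ and $I$. Since
$P^{(1)}=\Sigma_{(1)}$, Lemma~\ref{lem:bures}(a) gives
\[
U^2-V^2\le\E\,q\big(P^{(\infty)}-P^{(1)},g\big).
\]
Apply Lemma~\ref{lem:bures}(b) to the sample of size $L$, with $S=S_\ell$. The
$L$ terms of the resulting sum have the same expectation. So
Lemma~\ref{lem:sample}, used conditionally on $\ell$, yields
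\[
\E\|P^{(\infty)}-P^{(L)}\|_F^2
\le\E\,\frac1L\sum_{s=1}^L
\Big(b^2(\Sigma_{(s)},S_\ell)-b^2(\Sigma_{(s)},S^{(L)})\Big)
\le\frac{40U^2}{\sqrt L}.
\]

Let $2^p\le J<2^{p+1}$, and write $P^{(\infty)}-P^{(1)}=\sum_{s=0}^pH_s$ with
\[
H_s=P^{(2^{s+1})}-P^{(2^s)}\quad(s<p),\qquad H_p=P^{(\infty)}-P^{(2^p)}.
\]
Then $\|H_s\|_{\op}\le1$ and $\E\|H_s\|_F^2\le160\,U^22^{-s/2}$. Given the
indices, $g$ is standard Gaussian and $H_s$ is a function of at most $2^{s+1}$
labels. Lemma~\ref{lem:quad} with $\log N=2^{s+1}h^2$, followed by Jensen's
inequality, gives
\[
\E\,q(H_s,g)\le C\big(hU2^{s/4}+h^22^s\big).
\]
Summing over $s$ proves \eqref{eq:chain}.

Now apply \eqref{eq:chain}, conditionally on the indices, to the family
$(\ell_{i_s},g_{i_s})_{s\le L}$ with weights $1/L$. Call $\hat U$ and $\hat V$
the corresponding quantities. By \eqref{eq:cost},
$\E\hat V^2=(1-1/L)V^2$. By Lemma~\ref{lem:sample},
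$(1-40/\sqrt L)U^2\le\E\hat U^2\le U^2$. Hence, for every $L\ge1$,
\[
U^2\le V^2+C\big(U^2L^{-1/2}+hUL^{1/4}+h^2L\big).
\]
We may assume that $U>\max(V,h)$, and then $U-V\le(U^2-V^2)/U$. Choosing
$L=\lceil(U/h)^{4/3}\rceil$ gives $U-V\le Ch^{2/3}U^{1/3}$. This proves the
second claim, and also the first one when $U\le hJ^{3/4}$. When $U>hJ^{3/4}$,
\eqref{eq:chain} gives $U-V\le C(hJ^{1/4}+h^2J/U)\le2ChJ^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By scaling, we take $\sigma=1$. We may assume that the covariances are
positive definite, by replacing $\Sigma_j^k$ with
$(1-\varepsilon)\Sigma_j^k+\varepsilon I$ and letting $\varepsilon\to0$.

Let $X$ be optimal in \eqref{eq:mmW}, and attach a label $\ell_j$ to each
$X_j$. Then $X_j=a_j+G_j$, where $a_j=m_j^{\ell_j}$ and $G_j$ is as in
Proposition~\ref{prop:chain}. Let $V_0^2=\E\,c(a)$. By \eqref{eq:gauss} and
\eqref{eq:MMW},
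\[
MMW_2^2\le V_0^2+U^2 .
\]
Lemma~\ref{lem:label}, applied conditionally on $\ell_j$, gives
$\E\|\E[G_j\,|\,\ell_i,\ell_j]\|^2\le2h^2$. Since $a_i-a_j$ is a function of
$(\ell_i,\ell_j)$, the Cauchy--Schwarz inequality yields
\[
mmW_2^2=V_0^2+V^2+\sum_{i,j}\lambda_i\lambda_j\E\langle a_i-a_j,G_i-G_j\rangle
\ge V_0^2+V^2-4hV_0 .
\]
Thus $(V_0-2h)^2+V^2\le mmW_2^2+4h^2$, which implies
$(V_0^2+V^2)^{1/2}\le mmW_2+4h$. Therefore
\[
MMW_2\le mmW_2+4h+\max(U-V,0).
\]
Proposition~\ref{prop:chain} now gives \eqref{eq:upJ}. It also gives
\eqref{eq:upd}, because $U^2\le\E F_\ell(0)\le d$.

Suppose finally that the covariances commute. For fixed $\ell$ and a single
$g\sim\NN(0,I)$, the vectors $m_j^{\ell_j}+(\Sigma_j^{\ell_j})^{1/2}g$ are
optimally coupled pair by pair. Hence
\[
MMW_2^2\le\frac12\sum_{i,j}\lambda_i\lambda_j\,
\E\,W_2^2(\mu_i^{\ell_i},\mu_j^{\ell_j}).
\]
By Lemma~\ref{lem:label}, we can move $X_i$ and $X_j$, each by at most
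$\sqrt2\,h$ in $L^2$, so that their laws given $(\ell_i,\ell_j)$ become
$\mu_i^{\ell_i}$ and $\mu_j^{\ell_j}$. It follows that
\[
\big(\E\,W_2^2(\mu_i^{\ell_i},\mu_j^{\ell_j})\big)^{1/2}
\le\big(\E\|X_i-X_j\|^2\big)^{1/2}+2\sqrt2\,h .
\]
The weights $\lambda_i\lambda_j/2$ have sum $1/2$, so Minkowski's inequality
gives $MMW_2\le mmW_2+2h$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $J_0$ with the following property.
For all $J\ge J_0$, $K\ge2$ and $\sigma>0$, there are a dimension $d$ and
mixtures $\mu_0,\dots,\mu_{J-1}\in GMM_d(K)$, with centered components and
$0\prec\Sigma_j^k\preceq\sigma^2I$, such that for $\lambda_j=1/J$,
\[
MMW_2\ge mmW_2+c_0\,\sigma J^{1/4}\sqrt{\log K}.
\]
Moreover, every Gaussian mixture $\nu$ with at most $K^{c_0J}$ components
satisfies
\[
\EE(\nu)\ge mmW_2+c_0\,\sigma J^{1/4}\sqrt{\log K}.
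\]
\end{theorem}

Let $\eta_K$ be the expected maximum of $K$ independent standard Gaussian
variables. It is classical that $\eta_K\ge\sqrt{\log K}/C$ for $K\ge2$.

\begin{corollary}\label{cor:sharp}
Let $J,K\ge2$. The supremum of $MMW_2-mmW_2$, over all dimensions, all weights
and all mixtures as in Theorem~\ref{thm:upper}, lies between two positive
absolute multiples of $\sigma J^{1/4}\sqrt{\log K}$. If the covariances are
required to commute, the same holds with $\sigma\sqrt{\log K}$.
\end{corollary}

\begin{proof}
In view of the two theorems, it remains to find, for each $J$, commuting
covariances with a gap of order $\sigma\sqrt{\log K}$. This is the
semi-discrete cutting effect described in \cite{Huang}. Take $\sigma=1$,
$\lambda_0=1/2$, $\mu_0=\NN(0,I_K)$ and $\mu_j=\frac1K\sum_k\delta_{te_k}$ for
$j\ge1$. By \eqref{eq:cost} and \eqref{eq:MMW}, $MMW_2^2\ge(K+t^2)/4$. Setting
$X_j=te_k$ for all $j\ge1$ when the $k$-th coordinate of $X_0$ is the largest
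gives $mmW_2^2\le(K+t^2-2t\eta_K)/4$. As $t\to\infty$, the lower limit of the
gap is at least $\eta_K/2$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:lower}, with $\sigma=1$ and
$\lambda_j=1/J$. We work with degenerate covariances and remove the degeneracy
at the end.

\subsection{Barycenters of anticommuting matrices}

Let $J\ge64$ and $D=\lfloor\sqrt J/8\rfloor$. Let $n$ be a multiple of $2^D$
and let $r=n/2$. The Jordan--Wigner matrices
\[
\Gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes
\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{n/2^a},\qquad1\le a\le D,
\]
are symmetric, have zero trace, square to $I_n$ and anticommute. For
$y\in\R^D$, the matrix $\Gamma(y)=\sum_ay_a\Gamma_a$ therefore satisfies
$\Gamma(y)^2=\|y\|^2I$. This encoding of vectors is familiar from the work of
Tsirelson \cite{Tsi}. The matrices $I+\Gamma(y)$ with $\|y\|\le1$ form an
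analogue of the Bloch ball, on which the distance $b$ is explicit \cite{Hub}.

Let $\XX=\{\pm e_1,\dots,\pm e_D\}\subset\R^D$. For $z\in\XX$, the matrix
$Q(z)=\frac12(I+\Gamma(z))$ is an orthogonal projection of rank $r$, and
\begin{equation}\label{eq:cliff}
Q(z)+Q(-z)=I,\qquad Q(z)\Gamma(y)Q(z)=\langle y,z\rangle Q(z).
\end{equation}
The second identity holds because $\Gamma(z)Q(z)=Q(z)$, while
$\Gamma(y)Q(z)=Q(-z)\Gamma(y)$ for $y\perp z$.

For $x\in\XX^J$, let $\gamma_x$ be an optimal centered Gaussian coupling of
the distributions $\NN(0,Q(x_j))$. With $X\sim\gamma_x$, define
\[
\beta_j(x)=\frac1r\,\E\langle B(X),X_j\rangle,\qquad
t_j(x)=\sum_{i\ne j}\langle x_i,x_j\rangle .
\]
By the Cauchy--Schwarz inequality, $|\beta_j|\le1$. For uniform $x$, the
variance of $t_j$ is about $J/D$. The next lemma thus says that each term
$\langle x_i,x_j\rangle$ acts on $\beta_j$ with an average coefficient of order
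at least $D/J$, although the marginal $i$ only has weight $1/J$.

\begin{lemma}\label{lem:amplify}
For $J$ larger than an absolute constant, and for every $n$, the couplings
$\gamma_x$ can be chosen so that, for $x$ uniform in $\XX^J$,
\[
\Lambda:=\E\Big[\frac1J\sum_j\beta_j(x)t_j(x)\Big]\ge\frac15 .
\]
\end{lemma}

\begin{proof}
Let $p(z)$ be the proportion of indices $j$ with $x_j=z$, and let
$\bar x=\frac1J\sum_jx_j$. Then $\bar x_a=p(e_a)-p(-e_a)$. Put
$s_a=p(e_a)+p(-e_a)$. We call $x$ \emph{balanced} if
\[
\|\bar x\|\le\frac1{4D}\qquad\text{and}\qquad s_a\ge\frac1{2D}\ \text{ for all }a.
\]

\emph{An optimal coupling for balanced $x$.} All the $p(z)$ are then positive.
Define
\[
\theta_a=\sqrt{p(e_a)^2+p(-e_a)^2},\qquad\theta=\sum_a\theta_a,\qquad
y_a=\frac{s_a\bar x_a}{\theta_a^2},\qquad
\beta(\pm e_a)=\frac{\theta\,p(\pm e_a)}{\theta_a}.
\]
Since $2\theta_a^2=s_a^2+\bar x_a^2$, we have
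$|y_a|\le2|\bar x_a|/s_a\le4D|\bar x_a|$. So $\|y\|\le1$, and
$S=\frac{\theta^2}{2}(I+\Gamma(y))$ is a covariance matrix. Using
$1\pm y_a=2p(\pm e_a)^2/\theta_a^2$ and \eqref{eq:cliff}, we find
\begin{equation}\label{eq:station}
Q(z)SQ(z)=\beta(z)^2Q(z),\qquad
\frac1J\sum_j\frac{Q(x_j)}{\beta(x_j)}=\sum_a\frac{\theta_a}{\theta}\,I=I .
\end{equation}
Let $Y\sim\NN(0,S)$ and $X_j=Q(x_j)Y/\beta(x_j)$. By \eqref{eq:station}, we
have $X_j\sim\NN(0,Q(x_j))$, $B(X)=Y$ and
$\E\langle Y,X_j\rangle=r\beta(x_j)$. For any other coupling $X'$, with
$Y'=B(X')$,
\[
2\langle X_j',Y'\rangle
\le\beta(x_j)\|X_j'\|^2+\frac{\langle Y',Q(x_j)Y'\rangle}{\beta(x_j)}.
\]
Averaging over $j$ gives
$\E\|Y'\|^2\le\frac rJ\sum_j\beta(x_j)=\E\|Y\|^2$. So $X$ is optimal, by
\eqref{eq:cost}. We take its law for $\gamma_x$, and then
$\beta_j(x)=\beta(x_j)$.

We have $s_a/\sqrt2\le\theta_a\le(s_a+|\bar x_a|)/\sqrt2$ and
$\theta_a\le s_a$. In particular,
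$1\le\sqrt2\,\theta\le1+1/(4\sqrt D)$. Hence
\begin{align}
\frac1J\sum_j\beta_jt_j
&=\sum_zp(z)\beta(z)\big(J\langle z,\bar x\rangle-1\big)
=J\theta\sum_a\frac{s_a}{\theta_a}\bar x_a^2-\theta^2\notag\\
&\ge\frac{J\|\bar x\|^2}{\sqrt2}-\frac12\Big(1+\frac1{4\sqrt D}\Big)^2 .
\label{eq:good}
\end{align}

\emph{The other configurations are negligible.} The variable
$J\|\bar x\|^2=1+\frac1J\sum_{i\ne j}\langle x_i,x_j\rangle$ has mean $1$ and
variance at most $2/D$. Since $J/(16D^2)\ge4$, the inequalities of Chebyshev
and Chernoff give
\[
\mathbb P(x\text{ is not balanced})\le\frac2{9D}+De^{-J/(8D)}=O(J^{-1/2}).
\]
Given $x_j$, the variable $t_j$ is a sum of $J-1$ independent symmetric
variables with values in $\{0,\pm1\}$ and variance $1/D$. So
$\E\,t_j^4\le3(J/D)^2+J/D=O(J)$. By H\"older's inequality and
$|\beta_j|\le1$, the configurations that are not balanced contribute
$O(J^{1/4}J^{-3/8})$ to $\Lambda$. Finally, $J\|\bar x\|^2\to1$ in $L^2$. So
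\eqref{eq:good} gives $\Lambda\ge\frac1{\sqrt2}-\frac12-o(1)$ as $J\to\infty$,
uniformly in $n$. This is enough, since $\frac1{\sqrt2}-\frac12>\frac15$.
\end{proof}

\subsection{Definition of the mixtures}

Let $\Omega$ be the set of all arrays
$\omega=(\omega_j^k)_{0\le j<J,\,1\le k\le K}$ with entries in $\XX$. We use
one copy of $\R^n$, called a block, for each $\omega\in\Omega$. Thus
$d=n|\Omega|$, and we set
\begin{equation}\label{eq:example}
\Sigma_j^k=\bigoplus_{\omega\in\Omega}Q(\omega_j^k),\qquad
\mu_j=\frac1K\sum_{k=1}^K\NN(0,\Sigma_j^k).
\end{equation}
Each $\Sigma_j^k$ is an orthogonal projection of rank $d/2$. From now on $J$
and $K$ are fixed, with $J$ as in Lemma~\ref{lem:amplify}, and $n$ will tend
to infinity. Note that $\Omega$ does not depend on $n$.

For a vector of labels $\ell$, write
$\omega^\ell=(\omega_j^{\ell_j})_j\in\XX^J$. The cost is a sum over the
blocks, so $\bigotimes_\omega\gamma_{\omega^\ell}$ is an optimal coupling of
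the components selected by $\ell$. When $\omega$ is uniform, $\omega^\ell$ is
uniform in $\XX^J$. The optimal cost is therefore the same for all $\ell$, and
\eqref{eq:MMW} gives
\begin{equation}\label{eq:M}
M^2:=MMW_2^2=\min F_\ell\qquad\text{for every }\ell .
\end{equation}

\begin{lemma}\label{lem:size}
We have $d/9\le M^2\le d/4$. Moreover, for every $\ell$ and every
$0\preceq S\preceq9I$,
\[
\frac2J\sum_j\Big\|P(\Sigma_j^{\ell_j},S)-\frac12\Sigma_j^{\ell_j}\Big\|_F^2
\le F_\ell(S)-M^2+\frac{9d}{\sqrt J}.
\]
\end{lemma}

\begin{proof}
Write $\Sigma_j=\Sigma_j^{\ell_j}$ and $H_j=P(\Sigma_j,S)-\frac12\Sigma_j$. As
$\Sigma_j$ is a projection,
$\|H_j\|_F^2=\tr(\Sigma_jS)-\tr P(\Sigma_j,S)+d/8$. It follows that
\[
F_\ell(S)=\frac d4+\frac2J\sum_j\|H_j\|_F^2-\tr(TS),\qquad
T=\frac1J\sum_j(2\Sigma_j-I)
=\bigoplus_\omega\Gamma\Big(\frac1J\sum_j\omega_j^{\ell_j}\Big).
\]
We have $\tr T=0$ and $\|T\|_F^2=d/J$, so
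$|\tr(TS)|\le\|S\|_{\op}\,d/\sqrt J$. Taking $S=I/4$ gives $M^2\le d/4$, and
the stated inequality follows. Taking a minimizer $S\preceq I$, which exists
by \eqref{eq:mean}, gives $M^2\ge d/4-d/\sqrt J\ge d/9$.
\end{proof}

\subsection{A better coupling}

We now let the length of each block of $X_j$ depend on the labels of the other
marginals, without changing the law of $X_j$.

\begin{prop}\label{prop:coupling}
For the mixtures \eqref{eq:example},
\[
\liminf_{n\to\infty}\,(M-mmW_2)\ge\frac15\,\eta_K\sqrt D .
\]
\end{prop}

\begin{proof}
Draw $\ell$ uniformly in $\{1,\dots,K\}^J$ and then $X$ with law
$\bigotimes_\omega\gamma_{\omega^\ell}$. This is a coupling of the $\mu_j$
with cost $M^2$.

\emph{Encoding the other labels in a Gaussian vector.} Fix $j$ and the value
of $\ell_j$. The vectors $u_i^k\in\R^\Omega$ defined by
\[
u_i^k(\omega)=\sqrt{D/|\Omega|}\;\langle\omega_i^k,\omega_j^{\ell_j}\rangle,
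\qquad i\ne j,\quad1\le k\le K,
\]
are orthonormal, because the entries of a uniform $\omega$ are independent and
symmetric. Given $\ell$, and independently of $X$, let $\zeta_j$ be a standard
Gaussian vector of $\R^\Omega$ conditioned on the event
\[
\operatorname*{argmax}_k\,\langle\zeta_j,u_i^k\rangle=\ell_i
\quad\text{for all }i\ne j .
\]
As $(\ell_i)_{i\ne j}$ varies, these events partition $\R^\Omega$, up to a
null set, into sets of equal Gaussian measure. So, given $\ell_j$ alone,
$\zeta_j$ is standard Gaussian.

The vector $\E[\zeta_j\,|\,\ell]$ is a linear combination of the $u_i^k$, in
which each $u_i^{\ell_i}$ has coefficient $\eta_K$. The vector
$(\beta_j(\omega^\ell))_\omega$ is orthogonal to $u_i^k$ for $k\ne\ell_i$,
since it does not depend on $\omega_i^k$. Therefore
\begin{equation}\label{eq:corr}
\frac1J\sum_j\E\sum_\omega\beta_j(\omega^\ell)\zeta_j(\omega)
=\eta_K\sqrt{D|\Omega|}\;\Lambda .
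\end{equation}

\emph{Changing the lengths.} Write each block as
$X_j^\omega=\rho_j^\omega\xi_j^\omega$, with $\rho_j^\omega=\|X_j^\omega\|$.
Given $\ell$, the length has the $\chi$ distribution with $r$ degrees of
freedom. It is independent of the direction $\xi_j^\omega$, which is uniform
on the unit sphere of the range of $Q(\omega_j^{\ell_j})$. Let $\bar\rho$ be
the mean of this $\chi$ distribution, and let $\varphi$ be the increasing map
that sends $\NN(0,1)$ to it. We define
\[
\tilde X_j^\omega=\varphi(\zeta_j(\omega))\,\xi_j^\omega .
\]
Given $(\ell,\zeta_j)$, the directions $(\xi_j^\omega)_\omega$ are independent
and their laws depend only on $\ell_j$. Given $\ell_j$, they are thus
independent of $\zeta_j$, which is standard Gaussian. Hence
$\tilde X_j\sim\NN(0,\Sigma_j^{\ell_j})$ given $\ell_j$, and $\tilde X$ is a
coupling of the $\mu_j$.

\emph{The gain.} Let $Y=B(X)$. By \eqref{eq:cost} and the convexity of the
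squared norm,
\[
M^2-mmW_2^2\ge\E\|B(\tilde X)\|^2-\E\|Y\|^2
\ge\frac2J\sum_j\sum_\omega
\E\langle Y^\omega,\tilde X_j^\omega-X_j^\omega\rangle .
\]
Condition on $\ell$. The pair $(Y^\omega,X_j^\omega)$ is then centered
Gaussian, so $\E[Y^\omega\,|\,X_j^\omega]=AX_j^\omega$ for some matrix $A$. By
the independence of length and direction,
\[
r\beta_j(\omega^\ell)=\E\langle Y^\omega,X_j^\omega\rangle
=r\,\E\langle A\xi_j^\omega,\xi_j^\omega\rangle,
\qquad\text{and so}\qquad
\E\langle Y^\omega,\xi_j^\omega\rangle=\bar\rho\,\beta_j(\omega^\ell).
\]
Since $\zeta_j$ and $X$ are independent given $\ell$, we obtain
\begin{equation}\label{eq:gain}
M^2-mmW_2^2\ge\frac2J\sum_j\sum_\omega
\E\Big[\beta_j(\omega^\ell)\big(\bar\rho\,\varphi(\zeta_j(\omega))-r\big)\Big].
\end{equation}

If $\rho$ has the $\chi$ distribution with $r$ degrees of freedom, then
$\rho-\sqrt r=(\rho^2-r)/(\rho+\sqrt r)$ converges in law to $\NN(0,1/2)$ and
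has bounded fourth moments. It therefore converges for $W_2$. On the line,
this means that $\varphi(z)-\sqrt r\to z/\sqrt2$ in $L^2(\NN(0,1))$. In
particular $\bar\rho-\sqrt r\to0$, and
\[
\frac2{\sqrt n}\big(\bar\rho\,\varphi(z)-r\big)\longrightarrow z
\qquad\text{in }L^2(\NN(0,1)).
\]
The number of terms in \eqref{eq:gain} is fixed and $|\beta_j|\le1$. So
\eqref{eq:corr} gives
\[
M^2-mmW_2^2\ge\sqrt d\,\big(\eta_K\sqrt D\,\Lambda-o(1)\big).
\]
We conclude with Lemma~\ref{lem:amplify}, since $M+mmW_2\le2M\le\sqrt d$.
\end{proof}

\subsection{Mixtures with few components}

It remains to show that no mixture of moderate size can benefit from this
gain. Lemma~\ref{lem:size} makes the quadratic forms that matter small, so
that $N$ components only gain a multiple of $J^{-1/4}\sqrt{\log N}$, beyond a
term of order $\sqrt{\log K}$.

\begin{prop}\label{prop:few}
For the mixtures \eqref{eq:example} and every fixed $N\ge2$,
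\[
\liminf_{n\to\infty}\Big(\inf_{\nu\in GMM_d(N)}\EE(\nu)-M\Big)
\ge-\sqrt{18\log K}-18\,J^{-1/4}\sqrt{\log N}.
\]
\end{prop}

\begin{proof}
Let $\nu\in GMM_d(N)$, and let $Y\sim\nu$ have label $\kappa$, so that
$Y\sim\NN(m_\kappa,S_\kappa)$ given $\kappa$. By gluing optimal plans, we
construct vectors $X_j\sim\mu_j$ with labels $\ell_j$ such that
$\E\|X_j-Y\|^2=W_2^2(\mu_j,\nu)$. Write $\Sigma_j=\Sigma_j^{\ell_j}$. After
enlarging the probability space, $X_j=\Sigma_jg_j$, where $g_j$ is standard
Gaussian and independent of $\ell_j$.

\emph{Step 1: removing the means and the large variances.} Let $Y'$ be the
projection of $Y-m_\kappa$ on the eigenspaces of $S_\kappa$ with eigenvalue at
most $9$, and let $Z=Y-Y'$. Given $\kappa$, the vector $Y'$ is independent of
$Z$ and has law $\NN(0,S'_\kappa)$, with $S'_\kappa\preceq9I$. Let $d_\kappa$
be the number of eigenvalues of $S_\kappa$ larger than $9$. Then
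$\E\|Z\|^2\ge9\,\E d_\kappa$, and $Z$ lies in the range of an orthogonal
projection $O_\kappa$ of rank at most $d_\kappa+1$.

Apply \eqref{eq:quad}, conditionally on $\ell_j$, to
$H=\Sigma_jO_\kappa\Sigma_j$ with $t=1/4$. Since $0\preceq H\preceq I$, we
have $\|H\|_F^2\le\tr H\le d_\kappa+1$, and we get
\[
\E\|O_\kappa X_j\|^2\le\tfrac32\,\E(d_\kappa+1)+4\log N .
\]
Consequently,
\begin{align}
\E\|X_j-Y\|^2-\E\|X_j-Y'\|^2&=\E\|Z\|^2-2\,\E\langle O_\kappa X_j,Z\rangle
\notag\\
&\ge\tfrac12\E\|Z\|^2-2\,\E\|O_\kappa X_j\|^2\ge-3-8\log N .\label{eq:step1}
\end{align}

\emph{Step 2: decoupling from one label.} For each $j$, Lemma~\ref{lem:label},
applied conditionally on $\kappa$, provides a vector $Y_j$ with law
$\NN(0,S'_\kappa)$ given $(\kappa,\ell_j)$, such that
\begin{equation}\label{eq:step2}
\E\|Y_j-Y'\|^2\le18\log K .
\end{equation}

\emph{Step 3: comparison with $M$.} Let $P_j=P(\Sigma_j,S'_\kappa)$ and
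$H_j=P_j-\frac12\Sigma_j$. Given $(\kappa,\ell_j)$, the vector $\Sigma_jY_j$
has law $\NN(0,P_j^2)$, so it lies in the range of $P_j$. With $P_j^+$ the
pseudo-inverse, we thus have
\[
2\langle X_j,Y_j\rangle=2\langle g_j,\Sigma_jY_j\rangle
\le\langle g_j,P_jg_j\rangle+\langle\Sigma_jY_j,P_j^+\Sigma_jY_j\rangle .
\]
The last term has expectation $\E\,\tr P_j$. Since $\E\,q(\Sigma_j,g_j)=0$, it
follows that
\[
\E\|X_j-Y_j\|^2\ge\E\,b^2(\Sigma_j,S'_\kappa)-\E\,q(H_j,g_j).
\]
Given $\ell_j$, the matrix $H_j$ takes at most $N$ values, and
$\|H_j\|_{\op}\le3$. We apply \eqref{eq:quad}, average over $j$, and use
Lemma~\ref{lem:size} and then \eqref{eq:M}. For $0<t\le1/12$, this gives
\begin{align*}
\frac1J\sum_j\E\|X_j-Y_j\|^2
&\ge\E F_\ell(S'_\kappa)-\frac{\log N}{t}
-t\Big(\E F_\ell(S'_\kappa)-M^2+\frac{9d}{\sqrt J}\Big)\\
&\ge M^2-\frac{\log N}{t}-\frac{9td}{\sqrt J}.
\end{align*}
For large $n$ we can take $t=J^{1/4}\sqrt{\log N/(9d)}$. The right-hand side
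becomes $M^2-6J^{-1/4}\sqrt{d\log N}$. Since $M\ge\sqrt d/3$, it is positive
for large $n$, and its square root is at least $M-18J^{-1/4}\sqrt{\log N}$.

Combining this with \eqref{eq:step2} and \eqref{eq:step1}, we find
\[
\big(\EE(\nu)^2+3+8\log N\big)^{1/2}
\ge M-18J^{-1/4}\sqrt{\log N}-\sqrt{18\log K}.
\]
This holds for all $\nu\in GMM_d(N)$. As $n\to\infty$, the right-hand side
tends to infinity while $3+8\log N$ stays fixed, so removing the latter term
only costs $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There is an absolute constant $a\in(0,1)$ such that
$\frac15\eta_K\sqrt D\ge4aJ^{1/4}\sqrt{\log K}$ for all $J\ge64$ and $K\ge2$.
Let $c_0=(a/18)^2$. Choose $J_0\ge\max(64,1/c_0)$ so that
Lemma~\ref{lem:amplify} applies and $aJ_0^{1/4}\ge\sqrt{18}$. For $J\ge J_0$
and $N=\lfloor K^{c_0J}\rfloor$, each of the two terms in
Proposition~\ref{prop:few} is at most $aJ^{1/4}\sqrt{\log K}$ in absolute
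value. By Propositions~\ref{prop:coupling} and~\ref{prop:few}, for $n$ large
enough, both
\[
MMW_2-mmW_2\qquad\text{and}\qquad\inf_{\nu\in GMM_d(N)}\EE(\nu)-mmW_2
\]
are strictly larger than $aJ^{1/4}\sqrt{\log K}$. These two quantities are
continuous in the covariances, by Section~\ref{sec:reminders} and the triangle
inequality in \eqref{eq:energy}. So the inequalities persist when each
$\Sigma_j^k$ is replaced with $(1-\varepsilon)\Sigma_j^k+\varepsilon I$, for
small $\varepsilon>0$. Since $c_0\le a$, a dilation by $\sigma$ completes the
proof.
\end{proof}

\section{Discussion and conclusion}

When the component variances are at most $\sigma^2$ and the dimension is
arbitrary, restricting the barycenter problem to GMM couplings has a
worst-case additive error of order $\sigma J^{1/4}\sqrt{\log K}$. For large
$J$, no method that returns a mixture of at most $K^{c_0J}$ Gaussian
distributions can improve this guarantee by more than a constant factor,
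whatever its running time.

The lower bound has two limitations. First, it concerns the additive error. In
our examples $mmW_2$ is of order $\sigma\sqrt d$, so the relative error is
very small. Second, the covariances are nearly singular, and the dimension is
at least $2^D(2D)^{JK}$. By \eqref{eq:upd}, a gap of order
$\sigma J^{1/4}\sqrt{\log K}$ with $J$ large requires a dimension of order at
least $J^{3/2}\log K$. We do not know whether a polynomial dimension is
enough, nor whether the exponent $1/6$ in \eqref{eq:upd} is optimal.

\section*{Appendix: proofs}

\subsection*{Decoupling a Gaussian vector from a label}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
For $\gamma=\NN(0,S)$ with $S\preceq\tau I$, Talagrand's inequality \cite{Tal}
states that $W_2^2(\mu,\gamma)\le2\tau\,\mathrm{KL}(\mu,\gamma)$ for every
probability measure $\mu$. If $S$ is singular, it is applied in the range of
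$S$. Let $p_k=\mathbb P(\kappa=k)>0$. The law of $Y$ given $\kappa=k$ has
density at most $1/p_k$ with respect to $\gamma$, so its relative entropy is
at most $\log(1/p_k)$. Given $\kappa=k$, couple $Y$ optimally with a vector
$Y'\sim\gamma$. Then $Y'$ is independent of $\kappa$, and
\[
\E\|Y-Y'\|^2\le2\tau\sum_kp_k\log(1/p_k)\le2\tau\log N .
\]
The last claim follows from $\E[Y\,|\,\kappa]=\E[Y-Y'\,|\,\kappa]$.
\end{proof}

\subsection*{Quadratic forms selected from a finite list}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
For $z\sim\NN(0,1)$ and $|u|\le1/4$, we have
$\log\E e^{u(z^2-1)}=-u-\frac12\log(1-2u)\le2u^2$. Diagonalizing a possible
value $H_0$ of $H$, we get $\E\exp(t\,q(H_0,g)-2t^2\|H_0\|_F^2)\le1$. Summing
over these values gives
\[
\E\exp\big(t\,q(H,g)-2t^2\|H\|_F^2\big)\le N ,
\]
and Jensen's inequality yields \eqref{eq:quad}. The last claim is trivial for
$N=1$. For $N\ge2$, take
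$1/t=\max\big(4\tau,(2\,\E\|H\|_F^2/\log N)^{1/2}\big)$.
\end{proof}

\end{document}
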